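\documentclass[final]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sT}{{\mathcal T}}
\newcommand{\tnhat}{\hat{\theta}_n}

\begin{document}

\title{A Short Analysis of Quantile Search \\ Using Separated Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile search locates the change point of a step function while trading measurements against travel. Lipor, Wong, Scavia, Kerkez, and Balzano computed its expected error and distance without noise, and bounded its worst-case expected error with noise. We give short, self-contained proofs of all three results, with the original constants, by weighing the pairs of hypotheses that each sample separates. In the noisy case, one variance inequality replaces the case analysis of the Burnashev--Zigangirov argument, and it covers the truncated algorithm as well. In the noiseless case, the separated pairs tile a triangle, whose area gives the expected distance.
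\end{abstract}

\section{Introduction}
\label{sec:introduction}

A mobile sensor searching for a boundary pays for each measurement and also for the trip to the place where it is taken. Bisection keeps the first cost low but may overshoot the boundary by a long way. Motivated by the mapping of low-oxygen water in Lake Erie, Lipor \emph{et al.} \cite{lipor} proposed \emph{quantile search}, which advances only a fraction $1/m$ into the remaining uncertainty. They proved three theorems about it. Two are exact formulas for the error and the distance when measurements are noiseless. The third and most substantial is an exponential error bound under noise, uniform in the location of the boundary.

This paper derives the three theorems from one point of view. Say that a sample \emph{separates} two candidate change points if it falls between them. Under noise, the expected decrease in the odds against the correct answer is proportional to the weight of the pairs, one correct and one incorrect, that the sample separates. Our main observation is that this weight is a quadratic form, and that expanding a square bounds it below by a variance. We therefore never compute the normalizing constant of the posterior, and we never ask where the sampled quantile lies relative to the change point. Without noise, every pair is separated for the first time exactly once, and this gives the distance formula with no series to evaluate.

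The theorems are numbered as in \cite{lipor}. The contributions are the proofs of Theorems~\ref{thm:dist} and~\ref{thm:noisy}. Theorem~\ref{thm:err} already has a very short proof, and we only put it in a compact form. None of the proofs relies on a result from the references.

\section{Problem Formulation \& Related Work}
\label{sec:problem}

The unknown is a point $\theta\in[0,1]$, and $f_\theta$ is the indicator function of $[0,\theta)$. At time $i$ the sensor picks a location $X_i$ and records
\begin{equation*}
    Y_i=f_\theta(X_i)\oplus U_i .
\end{equation*}
Here $\oplus$ is addition modulo 2, and $U_i$ is a Bernoulli variable with known parameter $p\in[0,1/2)$, independent of $X_i$ and of the past. Thus $Y_i=1$ reports that $\theta$ is to the right of $X_i$, and each report is false with probability $p$. We write $\tnhat$ for the estimate after $n$ samples. Throughout, $m\ge2$ is a real number and $\rho=(m-1)/m$.

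\subsection{Related Work}

In the noiseless case, \cite{lipor} obtains the error by following each interval to its two children. It obtains the distance by cutting the path at each reversal, computing the expected length of every leg by induction, and summing. Kearns, Jedynak, and Lipor \cite{kearns} give the shortest route we know, in the setting of time-varying fractions. They establish a product formula for the expected length of the feasible interval and add up the resulting step lengths. Our proof of Theorem~\ref{thm:err} uses the same recursion as these papers. Our proof of Theorem~\ref{thm:dist} does not need it.

Noisy bisection originates with Horstein \cite{horstein}. Burnashev and Zigangirov \cite{bz} analyzed a discretized version, Castro and Nowak \cite{castro} give an account of their proof, and \cite{lipor} follows that strategy for general quantiles. The classical proof writes out the ratio of successive posterior odds against the correct bin. It treats separately the cases where the bin containing the median is to the left of, to the right of, or equal to the correct bin, with two possible sample locations in each case. We take from \cite{bz,castro} the odds as a measure of progress, the tuning of the parameters, and the final use of Markov's inequality. We replace the one-step estimate, which is the bulk of that proof. The same odds are used for generalized binary search in \cite{nowak}. The analyses in \cite{waeber,dereniowski} concern other algorithms, and the noisy result of \cite{kearns} is almost sure convergence, so these do not yield Theorem~\ref{thm:noisy}.

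Measuring progress by separated pairs of hypotheses is an established idea in active learning; see the splitting index of Dasgupta \cite{dasgupta} and the edge cutting of Golovin, Krause, and Ray \cite{golovin}. Our variance inequality is a weighted form of a standard fact, that the algebraic connectivity \cite{fiedler} of a complete bipartite graph is at least the size of its smaller side. We have not seen it applied to the Burnashev--Zigangirov algorithm.

\section{Quantile Search}
\label{sec:QS}

\subsection{Deterministic Quantile Search}

Let $p=0$. Deterministic quantile search (DQS) maintains an interval of feasible change points, with the sensor at one of its ends. It is restated in Algorithm~\ref{alg:DQS}.

\begin{algorithm}[t]
    \caption{Deterministic Quantile Search \cite{lipor}}
    \label{alg:DQS}
    \begin{algorithmic}[1]
        \STATE \textbf{Initialize:} $I\gets[0,1]$, $X_0\gets0$, $\hat\theta_0\gets1/2$
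        \FOR{$n=1,2,\dots$}
        \STATE move a distance $|I|/m$ from $X_{n-1}$ into $I$, reaching $X_n$
        \STATE observe $Y_n=f_\theta(X_n)$
        \STATE replace $I$ by its part to the right of $X_n$ if $Y_n=1$, and by its part to the left otherwise
        \STATE $\tnhat\gets$ midpoint of $I$
        \ENDFOR
    \end{algorithmic}
\end{algorithm}

The intervals that can arise form a binary tree $\sT$ with root $[0,1]$. Each $I\in\sT$ splits into a left child $I^-$ and a right child $I^+$, whose lengths are $|I|/m$ and $\rho|I|$ in some order. The intervals at depth $n$ form a partition $\sT_n$ of $[0,1]$, and the search visits $I$ exactly when $\theta\in I$. Since $\theta$ is uniform in this subsection, we ignore the countably many endpoints.

\subsubsection{Convergence of Estimation Error}

The error is determined by the area $\sum_{I\in\sT_n}|I|^2$ of the set of pairs that are still together at depth $n$.

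\begin{thm}
    \label{thm:err}
    If $\theta$ is uniform on $[0,1]$, then DQS satisfies
    \begin{equation*}
        \bE[|\tnhat-\theta|]=\frac14\left[\rho^2+(1-\rho)^2\right]^n .
    \end{equation*}
\end{thm}

\begin{proof}
The distance to the midpoint of $I$ integrates over $I$ to $|I|^2/4$, so the expected error is $\frac14\sum_{I\in\sT_n}|I|^2$. The sum equals $1$ at depth $0$, and replacing each interval by its children multiplies it by $\rho^2+(1-\rho)^2$.
\end{proof}

\subsubsection{Distance Traveled}

Let $D=\sum_{n\ge1}|X_n-X_{n-1}|$ be the length of the whole path. Its mean is determined by the pairs that do get separated.

\begin{thm}
    \label{thm:dist}
    If $\theta$ is uniform on $[0,1]$, then DQS satisfies
    \begin{equation*}
        \bE[D]=\frac{m}{2m-2}.
    \end{equation*}
\end{thm}

\begin{proof}
An interval $I\in\sT$ is visited with probability $|I|$, and the visit costs $|I|/m$. It therefore contributes $|I|^2/m$ to $\bE[D]$, which is $1/\rho$ times the area of the rectangle $I^-\times I^+$. Intervals at depth $n$ have length at most $\rho^n\to0$, so any two points $x<y$ are sent to different children at exactly one node. Hence the rectangles tile the triangle $\{0\le x<y\le1\}$, which has area $1/2$. Thus $\bE[D]=1/(2\rho)$.
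\end{proof}

For $m=2$ this is the familiar length $\frac12+\frac14+\dots=1$ of the bisection path.

\subsection{Probabilistic Quantile Search}

Now let $0\le p<1/2$. Probabilistic quantile search (PQS) maintains a density for $\theta$ and samples at its quantile of level $1/m$. The noisy theorem of \cite{lipor} concerns a discretized form. Divide $[0,1]$ into $K$ bins of width $\Delta=1/K$, namely $I_1=[0,\Delta]$ and $I_j=((j-1)\Delta,j\Delta]$ for $2\le j\le K$. The density is constant on each bin, samples are taken at multiples of $\Delta$, and Bayes' rule is applied with a parameter $\alpha$ in place of $p$.

\begin{algorithm}[t]
    \caption{Discretized Probabilistic Quantile Search}
    \label{alg:PQS}
    \begin{algorithmic}[1]
        \STATE \textbf{Input:} $m$, sample budget $n$, bin width $\Delta=1/K$, $\alpha$
        \STATE \textbf{Initialize:} $\pi_0\equiv1$ on $[0,1]$
        \FOR{$i=0,\dots,n-1$}
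        \STATE find $Q$ with $\int_0^Q\pi_i=1/m$
        \STATE write $Q=(\ell+v)\Delta$, with $\ell$ an integer and $0\le v<1$
        \STATE $X_{i+1}\gets(\ell+1)\Delta$ with probability $v$, else $X_{i+1}\gets\ell\Delta$
        \STATE observe $Y_{i+1}$
        \STATE multiply $\pi_i$ by $1-\alpha$ on the reported side of $X_{i+1}$ and by $\alpha$ on the other side; normalize to get $\pi_{i+1}$
        \ENDFOR
        \STATE $\tnhat\gets$ median of $\pi_n$
    \end{algorithmic}
\end{algorithm}

The authors of \cite{lipor} leave their pseudocode and proof to a supplement that was not available to us, so Algorithm~\ref{alg:PQS} specifies the procedure in full. It is the scheme of \cite{bz,castro} with the median replaced by the quantile. Its rounding rule is the one that keeps the expected mass to the left of the sample equal to $1/m$. A sample at $0$ or $1$ leaves the density unchanged; this is automatic when $\alpha>0$ and is our convention when $\alpha=0$.

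\subsubsection{Convergence of Estimation Error}

Points inside one bin cannot be told apart, so the number of bins must grow with the budget $n$. We include this choice in the statement.

\begin{thm}
    \label{thm:noisy}
    Let
    \begin{equation*}
        \alpha=\frac{\sqrt p}{\sqrt p+\sqrt{1-p}},\qquad
        t=\frac{m-1}{m}+\frac{2\sqrt{p(1-p)}}{m}.
    \end{equation*}
    For every $K$ and every $\theta\in[0,1]$, discretized PQS satisfies
    \begin{equation}
        \label{eq:tail}
        \bP\bigl(|\tnhat-\theta|>\Delta\bigr)\le(K-1)\,t^n .
    \end{equation}
    With $K=\lceil t^{-n/2}\rceil$, it satisfies
    \begin{equation}
        \label{eq:rate}
        \sup_{\theta\in[0,1]}\bE[|\tnhat-\theta|]\le2\,t^{n/2}.
    \end{equation}
\end{thm}

\begin{proof}
Fix $\theta$, and let $I_k$ be its bin. Write $a_j$ for the mass of $I_j$ under the current density $\pi=\pi_i$. Almost surely $a_k>0$, because either $\alpha>0$ or no report is false. The odds against the correct bin are
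\begin{equation*}
    M_i=\sum_{j\ne k}\frac{a_j}{a_k}=\frac{1-a_k}{a_k}.
\end{equation*}
In Steps 1 and 2 we condition on the first $i$ samples and their outcomes, and show that $\bE[M_{i+1}]\le tM_i$. Let $s_j$ be the probability that $I_j$ and $I_k$ lie on opposite sides of $X_{i+1}$.

\emph{Step 1: only separated bins matter.}
If $I_j$ and $I_k$ are on the same side, the update leaves $a_j/a_k$ unchanged. Otherwise, a true report multiplies this ratio by $\alpha/(1-\alpha)=\sqrt{p/(1-p)}$, and a false report (possible only if $p>0$) multiplies it by the reciprocal. The mean multiplier is then the Bhattacharyya coefficient $B=2\sqrt{p(1-p)}<1$. Summing over $j$,
\begin{equation}
    \label{eq:drift}
    \bE[M_{i+1}]=M_i-(1-B)\sum_{j\ne k}\frac{a_j}{a_k}\,s_j .
\end{equation}

\emph{Step 2: the separated weight dominates a variance.}
Let $v_j$ be the fraction of $I_j$ lying to the left of $Q$. By the rounding rule, $I_j$ lies to the left of $X_{i+1}$ with probability $v_j$. These events are independent, since at most one $v_j$ is different from $0$ and $1$. So for $j\neq k$,
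\begin{equation*}
    s_j=v_k(1-v_j)+v_j(1-v_k).
\end{equation*}
Thus $a_ka_js_j$ is the $\pi\times\pi$ mass of the pairs $x<Q<y$ with one point in $I_k$ and the other in $I_j$.

Let $g$ be the indicator function of $I_k$, let $z=\int_0^Q\pi$, and choose the constant $c$ so that $\int_Q^1(g-c)\pi=0$. Then
\begin{align}
    \sum_{j\ne k}a_ka_js_j
    &=\int_0^Q\!\!\int_Q^1\bigl(g(x)-g(y)\bigr)^2\pi(x)\pi(y)\,dy\,dx\nonumber\\
    &=(1-z)\int_0^Q(g-c)^2\pi+z\int_Q^1(g-c)^2\pi\nonumber\\
    &\ge\frac1m\int_0^1(g-c)^2\pi\nonumber\\
    &\ge\frac{a_k(1-a_k)}{m}.
    \label{eq:sep}
\end{align}
The second line expands the square of $(g(x)-c)-(g(y)-c)$, whose cross term integrates to zero by the choice of $c$. The third uses $\min\{z,1-z\}\ge1/m$. The last holds because the mean square deviation of $g$ from any constant is at least its variance, which is $a_k(1-a_k)$.

After division by $a_k^2$, \eqref{eq:sep} says that the sum in \eqref{eq:drift} is at least $M_i/m$. Therefore
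\begin{equation*}
    \bE[M_{i+1}]\le\Bigl(1-\frac{1-B}{m}\Bigr)M_i=tM_i .
\end{equation*}

\emph{Step 3: from odds to error.}
Remove the conditioning. Since $M_0=K-1$, we get $\bE[M_n]\le(K-1)t^n$. If $M_n<1$, then $I_k$ carries more than half the mass of $\pi_n$ and so contains $\tnhat$. Markov's inequality now gives \eqref{eq:tail}. The error never exceeds $1$, so
\begin{equation*}
    \bE[|\tnhat-\theta|]\le\frac1K+(K-1)t^n .
\end{equation*}
For $K=\lceil t^{-n/2}\rceil$, each of the two terms is at most $t^{n/2}$, which proves \eqref{eq:rate}.
\end{proof}

Setting $m=2$ gives $t=\frac12+\sqrt{p(1-p)}$, so this also proves the classical bound for discretized bisection \cite{bz,castro}. The delicate case in the classical proof, where $Q$ falls inside the correct bin, needs no separate treatment in \eqref{eq:sep}. Pairs with both points in $I_k$ simply contribute zero to the double integral.

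\subsubsection{Truncated PQS}

The truncated algorithm of \cite{lipor} removes a mass $\chi\in[0,1/2]$, determined by the past, from each tail of the density. It then takes a quantile of level $1/m$ or $1-1/m$ of what remains (the median if $\chi=1/2$). In terms of the original density, the level is
\begin{equation*}
    z=2\chi\cdot\tfrac12+(1-2\chi)u,\qquad u\in\left\{\tfrac1m,\,1-\tfrac1m\right\},
\end{equation*}
which lies in $[1/m,1-1/m]$. The proof above used the level only through $\min\{z,1-z\}\ge1/m$. Hence, with the same discretization, Theorem~\ref{thm:noisy} holds for truncated PQS, and indeed for any rule that uses the past to select a level in this range.

\section{Conclusions \& Future Work}

The guarantees for quantile search follow from weighing the pairs of hypotheses that a sample separates. Without noise, these pairs tile a triangle and give the expected distance. With noise, the weight separated from the correct bin is at least $1/m$ times a variance, and this gives the error bound.

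We have not addressed the expected distance under noise, which \cite{lipor} raises as an open question. The tiling does not carry over directly, because a noisy search may separate the same pair many times. Our argument also needs the bins: Step 1 uses the fact that a sample never splits the correct one. An equally short worst-case analysis of undiscretized PQS would be of interest.

\end{document}
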